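# Independent Policy Gradient Provably Converges to Nash Equilibria in Two-Team Zero-Sum LQG Games with Private Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy optimization in finite-horizon zero-sum linear quadratic Gaussian (LQG) games between two teams with private noisy measurements. Information is partially nested inside each team, and the teams need share nothing with each other. We show that these games can be solved by independent learning. All agents update simultaneously, on one timescale and without a model, using the realized cost of each episode. Each agent uses a decaying entropy bonus and initially blurs its own measurements. From any initialization, and with high probability, the last iterate converges to a Nash equilibrium against all nonlinear and randomized team deviations. The Nash gap after $k$ episodes is $O(k^{-1/8})$, with constants polynomial in the horizon, the number of agents and the conditioning of the game. The main ingredient is a scaling identity that bounds the gain of the loop which the two teams close through each other's sensors.

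## 1 Introduction

Self-play with policy gradients has produced strong players for games such as Dota 2 and StarCraft II. Zhang, Yang and Başar (2019) proposed zero-sum linear quadratic (LQ) games as a model in which to explain this success. For two players who see the state exactly, they identified the stationary points with the Nash equilibrium (NE) and proved convergence guarantees for nested-gradient methods. The motivating games differ from that model in three ways: information is hidden, the sides may be teams, and everybody learns at once from sampled outcomes.

Closing this gap meets two obstacles. First, with private measurements each side must estimate the other's estimates, and the hierarchy does not close. No Riccati equation supplies a candidate equilibrium. Second, the landscape is worse. A stationary point among deterministic linear policies can be infinitely exploitable (§7). Moreover, the two sides form a feedback loop whose gain can be exponential in the horizon. The cost need not reveal this, because it is a difference of two large terms.

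We overcome both obstacles with linear policies whose Gaussian exploration is learned. With an entropy bonus, every stationary point is an approximate NE, the game is strongly convex-concave near it, and its loop gain is polynomially bounded. These properties persist when the measurements are blurred, and the fully blurred game is trivial. A well-conditioned path of equilibria therefore leads from the trivial game to the true one, and independent gradient updates follow it.

**Related Work.** Under state feedback, Bu, Ratliff and Mesbahi (2019) removed the projection from the nested method. Zhang et al. (2021) and Wu et al. (2023) gave finite-horizon sample complexities for nested schemes. For finite games, Daskalakis, Foster and Golowich (2020) analyzed two-timescale independent learning with an observed state. Sokota et al. (2023) and Kalogiannis and Farina (2025) treated two players with imperfect information. Finite team problems are NP-hard even without an opponent (Tsitsiklis and Athans, 1985).

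LQG games with private measurements on both sides go back to Willman (1969), who derived formal solutions. Başar and Mintz (1973) found that optimal play can require Gaussian randomization. Hambly, Xu and Yang (2023) assume observed actions. Guan, Shames and Summers (2025, 2026) study best-response iterations numerically and compute policies of restricted order. Babichenko (2026) characterizes equilibria by a fixed-point system.

The closest work on teams is Colombino, Smith and Summers (2016). Their mutual quadratic invariance requires an agent to know the information of the *opponents* who influence it, and we drop this requirement. The existence results of Hogeboom-Burr and Yüksel (2022) concern compact action sets and bounded costs.

Several of our tools are borrowed:

- The static reduction is due to Ho and Chu (1972). Its algebraic form is quadratic invariance (Rotkowitz and Lall, 2006), which Furieri, Zheng and Kamgarpour (2020) used for single-team policy gradient.
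- Following entropy-regularized equilibria goes back to McKelvey and Palfrey (1995). Blurring resembles the instance noise of Sønderby et al. (2017).
- The gradient estimator is that of Spall (1997). Bravo, Leslie and Mertikopoulos (2018) analyzed such estimators in monotone games.

**Contribution.** Our main result, Theorem 5.2, gives global last-iterate convergence of independent, model-free policy gradient with polynomial sample complexity. We know of no earlier learning guarantee for zero-sum LQ games with private information on both sides, even between two single players. Along the way we obtain linear-Gaussian equilibria for two teams. We also show that neither the nestedness assumption nor shared randomness within a team can be dropped.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$, $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Subscripts $1,2$ select the coordinates that belong to teams 1 and 2. Given the parameter $\kappa\ge2$ of Assumption 2.2, $\mathsf P$ denotes a power of $\kappa$ with an absolute exponent, which may change from line to line.

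## 2 Background

Consider the system
$$x_{t+1}=Ax_t+Bu_t+Cv_t+w_t,\qquad y^1_t=H^1x_t+\nu^1_t,\qquad y^2_t=H^2x_t+\nu^2_t,$$
where $x_0$ and the noises are independent centered Gaussians. Team 1 measures $y^1$ and chooses $u$ to minimize the expectation of
$$c=\sum_{t<T}\big(x_t^\top Qx_t+u_t^\top R^uu_t-v_t^\top R^vv_t\big)+x_T^\top Qx_T .$$
Team 2 measures $y^2$ and chooses $v$ to maximize it.

Call each scalar entry of each $u_t,v_t$ an *agent*, and each scalar measurement a *signal*. Stack the actions chronologically in $z\in\mathbb R^n$ and the signals in $y\in\mathbb R^p$. Eliminating the state gives
$$y=Ne+Gz,\qquad c=z^\top\Pi z+2z^\top\Gamma e+e^\top\Xi e,\qquad e\sim\mathcal N(0,I_d),\tag{2.1}$$
with $\Pi$ symmetric. We use only this form, so time-varying systems are included. Agent $i$ sees a subset $I_i$ of its own team's signals, and each signal is seen by some agent.

**Assumption 2.1.** There is a strict partial order $\prec$ on the agents, with $l\prec i$ only if $l<i$, such that:

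i) if $j\in I_i$ and $G_{jl}\ne0$, then $l\prec i$;

ii) if $l\prec i$ are teammates, then $I_l\subseteq I_i$ and agent $i$ sees $z_l$.

With $\prec$ meaning "acts at an earlier time", this covers two players with perfect recall. It also covers two teams whose members share information internally with a one-step delay.

Each team has a private random seed, shared by its members. A *team policy* makes each $z_i$ a measurable function of $y_{I_i}$ and the seed. Dependence on teammates' actions can be substituted out by ii). The *Nash gap* of a policy pair is
$$\mathrm{Gap}(\pi^1,\pi^2)=\sup_{\tilde\pi^2}\mathbb E^{\pi^1,\tilde\pi^2}[c]-\inf_{\tilde\pi^1}\mathbb E^{\tilde\pi^1,\pi^2}[c],$$
where the deviations range over all team policies that give square-integrable actions. An NE is a pair with zero gap.

**Assumption 2.2.** For some $\kappa\ge2$:

i) $\Pi_{11}\ge I/\kappa$ and $\Pi_{22}\le-I/\kappa$;

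ii) $NN^\top\ge I/\kappa$;

iii) $n,p,d$ and the Frobenius norms of $N,G,\Pi,\Gamma,\Xi$ are at most $\kappa$.

Condition ii) holds when the sensor noise is nondegenerate. Condition i) need only hold after linear baseline policies have been absorbed into the plant, an operation that preserves (2.1) and Assumption 2.1. For $Q\ge0$ and $R^u,R^v>0$, it suffices that team 1 has a baseline meeting the finite-horizon $\mathcal H_\infty$ bound strictly, as is usual in this literature.

Condition i) is the strict form of a necessary condition. If the gains of a linear-Gaussian NE are used as the baseline, then $\Pi_{11}\ge0\ge\Pi_{22}$, since otherwise a large open-loop deviation would gain without bound.

## 3 Policy Gradient and Landscape

We use *linear-Gaussian* policies
$$z=Ky+D\xi=\theta\phi,\qquad\theta=[K\ \ D],\qquad\phi=(y,\xi),\qquad\xi\sim\mathcal N(0,I_n).$$
Here $K_{ij}=0$ unless $j\in I_i$, and $D_{il}=0$ unless $l\le i$ and both are on the same team. The vectors $\xi_1,\xi_2$ come from the two seeds. Row $i$ of $\theta$ belongs to agent $i$.

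Let $\Theta$ be the linear space of these matrices, and let $\mathcal C(\theta)=\mathbb E[c]$. Let $J$ be diagonal, with $J_{ii}=1$ on team 1 and $J_{ii}=-1$ on team 2. The descent-ascent field is $F(\theta)=J\nabla\mathcal C(\theta)$, with the gradient taken in $\Theta$. Since $KG$ is strictly lower triangular, we may define
$$S=(I-KG)^{-1},\qquad W=S^\top\Pi S,\qquad a=S^\top(\Pi z+\Gamma e).$$

**Lemma 3.1 (Policy Gradient Expression).** For $\Delta=[\Delta_K\ \Delta_D]\in\Theta$,
$$\langle\nabla\mathcal C,\Delta\rangle=2\mathbb E[a^\top\Delta\phi],\qquad\nabla^2\mathcal C[\Delta,\Delta]=2\mathbb E[(\Delta\phi)^\top W\Delta\phi]+4\mathbb E[a^\top\Delta_KGS\Delta\phi].$$

For $\tau>0$, call $\theta$ *$\tau$-stationary* if all $D_{ii}>0$ and $\theta$ is a stationary point of
$$\mathcal C(\theta)-2\tau\sum_iJ_{ii}\log D_{ii}.$$
Equivalently, $F(\theta)=2\tau h(\theta)$, where $h(\theta)=[\,0\ \ \mathrm{diag}(1/D_{ii})\,]$.

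**Lemma 3.2 (Stationary Point Property).** Under Assumptions 2.1 and 2.2, every $\tau$-stationary point satisfies:

i) $D_1^\top W_{11}D_1=\tau I$ and $D_2^\top W_{22}D_2=-\tau I$, where $D_1,D_2$ are the team blocks of $D$;

ii) $\mathrm{Gap}(\theta)=n\tau$;

iii) for all $\Delta\in\Theta$,
$$\langle\Delta,\nabla F(\theta)\Delta\rangle=2\mathbb E\big[(\Delta\phi)_1^\top W_{11}(\Delta\phi)_1-(\Delta\phi)_2^\top W_{22}(\Delta\phi)_2\big].$$

Both lemmas are proved in Appendix A. To make them quantitative we must control $S$, which is a polynomial in $K$ of degree up to $n-1$. Let $G^s$ be the *self-coupling* of $G$, obtained by keeping $G_{11},G_{22}$ and setting the other blocks to zero.

**Lemma 3.3 (Bounded Loop Gain).** There is an absolute constant $c_0$ with the following property. Under Assumptions 2.1 and 2.2, if $\|G^s\|\le\kappa^{-c_0}$ and $\tau\le1$, then every $\tau$-stationary point has $\|\theta\|_F\le\mathsf P$ and $\|S\|\le\mathsf P$.

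This is the key estimate, and it is proved in §6.2. The coupling *between* the teams need not be small. The condition on $G^s$ costs no generality, because a team can estimate and subtract its own effect on its sensors.

## 4 Policy Optimization Algorithm

The algorithm has one common parameter, an integer $k_0$. Each agent also chooses any relative stepsize $\gamma_i\in[1/\kappa,1]$.

**Calibration.** For $k_0$ episodes, everybody plays $z=\xi$. Let $\hat G_{jl}$ be the sample mean of $y_jz_l$ if agent $l$ is a teammate of, and precedes, every agent who sees signal $j$. Set $\hat G_{jl}=0$ otherwise. From then on the agents use the signals $y-\hat Gz$.

This changes nobody's information, preserves Assumption 2.1, and replaces $G$ by $G-\hat G$. We say that calibration *succeeds* if $\|G^s-\hat G\|_F\le(2\kappa)^{-c_0}$. From now on, $y$ and $G$ denote the calibrated quantities.

**Learning.** For $k=k_0,k_0+1,\dots$, set
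$$\eta_k=k^{-3/4},\qquad r_k=k^{-1/8},\qquad\tau_k=(k_0/k)^{1/8},\qquad\lambda_k=\min\{1,\max\{0,k/k_0-2\}\}.$$
Episode $k$ proceeds as follows.

1. Each agent draws independent uniform signs for its free parameters. Together these form $U_k\in\Theta$.
2. The agents play $\theta_k+r_kU_k$ on the blurred signals $\lambda_ky+(1-\lambda_k)\omega$. Here $\omega\sim\mathcal N(0,I_p)$ is fresh, and each team draws its part from its seed.
3. Each agent observes the realized cost $c_k$ and updates its own row:
$$\theta_{k+1,i}=\mathrm{Ent}_{k,i}\big(\theta_{k,i}-\gamma_i\eta_k\hat F_{k,i}\big),\qquad\hat F_k=c_kJU_k/r_k.\tag{4.1}$$

The map $\mathrm{Ent}_{k,i}$ is an implicit gradient step on the agent's entropy bonus. It changes only the entry $D_{ii}$, by
$$s\mapsto\tfrac12\Big(s+\sqrt{s^2+8\gamma_i\eta_k\tau_k}\Big).$$

No agent needs another agent's parameters, or any signal or action of the other team. There is no inner loop and no projection.

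The *exact-gradient* version replaces $\hat F_k$ by the field of the blurred game at $\theta_k$. It uses $\eta_k=k^{-1/3}$ and $\tau_k=(k_0/k)^{1/3}$.

## 5 Convergence Results

Blurring at level $\lambda\in[0,1]$ gives another game of the form (2.1). Its primitive noise is $(e,\omega)$, and $N,G$ become $[\lambda N\ \ (1-\lambda)I]$ and $\lambda G$. After successful calibration it satisfies Assumption 2.2 with $2\kappa$, because $\lambda^2/\kappa+(1-\lambda)^2\ge1/(\kappa+1)$. Write $\mathcal C_\lambda$ and $F_\lambda$ for its cost and field. The Nash gap always refers to the true game, $\lambda=1$.

**Proposition 5.1 (Equilibrium Path).** Suppose Assumptions 2.1 and 2.2 hold and calibration succeeds. For each $\lambda\in[0,1]$ and $\tau\in(0,1]$, the blurred game has exactly one $\tau$-stationary point $\theta^*=\theta^*(\lambda,\tau)$. It depends smoothly on $(\lambda,\tau)$. Moreover, there is a fixed $\mathsf B\le\mathsf P$ such that:

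i) if $\|\theta-\theta^*\|_F\le2\tau/\mathsf B$, or if $\lambda=0$, then
$$\langle F_\lambda(\theta)-F_\lambda(\theta^*),\theta-\theta^*\rangle\ge(\tau/\mathsf B)\|\theta-\theta^*\|_F^2;$$

ii) if $\|\theta-\theta^*(1,\tau)\|_F\le2\tau/\mathsf B$, then $\mathrm{Gap}(\theta)\le(n+1)\tau$;

iii) $\|\partial_\lambda\theta^*\|_F\le\mathsf B/\tau$ and $\|\partial_\tau\theta^*\|_F\le\mathsf B/\tau$;

iv) the limit $\theta^\infty=\lim_{\tau\downarrow0}\theta^*(1,\tau)$ exists and is an NE.

Taking $\hat G=G^s$ shows that every game satisfying the two assumptions has a linear-Gaussian NE. Our main theorem says that the agents find one.

**Theorem 5.2 (Global Last-Iterate Convergence).** There is an absolute constant $c_1$ with the following property. Suppose Assumptions 2.1 and 2.2 hold, and let $\delta\in(0,1)$. Let $\theta_{k_0}\in\Theta$ be arbitrary, with $\kappa$ chosen so that $\|\theta_{k_0}\|_F\le\kappa$. If $k_0\ge(\kappa\log(3/\delta))^{c_1}$, then with probability at least $1-\delta$:

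i) $\theta_k$ converges to the Nash equilibrium $\theta^\infty$;

ii) for all $k\ge3k_0$,
$$\mathrm{Gap}(\theta_k)\le(n+1)(k_0/k)^{1/8},$$
and the same bound holds for the policy $\theta_k+r_kU_k$ that is actually played.

For the exact-gradient version, the conclusions on $\theta_k$ hold with exponent $1/3$.

Thus $\mathrm{poly}(\kappa,\log(1/\delta))\,\varepsilon^{-8}$ episodes suffice for gap $\varepsilon$. For a stable time-invariant system with a fixed $\mathcal H_\infty$ margin, $\kappa$ grows polynomially with the horizon.

## 6 Proofs of Main Results

### 6.1 Auxiliary Lemmas

Call an $n\times n$ matrix $Y$ *causal* if $Y_{il}\ne0$ implies $l\prec i$.

**Lemma 6.1 (Closure).** Let $\theta,\Delta\in\Theta$.

i) The matrices $KG$, $S-I$ and $\Delta_KGS$ are causal. If $j\in I_i$ and $(GS)_{jl}\ne0$, then $l\prec i$.

ii) If $Y$ is causal and $Y_{12}=0$, $Y_{21}=0$, then $Y\Delta\in\Theta$ and $Y\Delta_D$ has zero diagonal.

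*Proof.* Part i) follows from Assumption 2.1 i), the transitivity of $\prec$, and $S=\sum_{m<n}(KG)^m$. In ii), row $i$ of $Y\Delta$ is a combination of rows belonging to teammates $l\prec i$. These agents have $I_l\subseteq I_i$ and $l<i$. ∎

The next lemma is our counterpart of the cost difference lemma of Zhang, Yang and Başar (2019). Fix $\theta$. Let $z^0,y^0,a^0,c^0$ be the values of $z,y,a,c$ when $D_1$ is replaced by zero. Let $b(\theta)$ be the vector with entries
$$b_{ij}=\mathbb E[a^0_iy^0_j],\qquad i\text{ on team 1},\ j\in I_i.$$
Finally, let $g_1(\theta)$ be the supremum of what team 1 can gain by deviating.

**Lemma 6.2 (Cost Difference).** If $W_{11}\ge0$ and $b=0$, then $g_1=\mathrm{tr}(D_1^\top W_{11}D_1)$. If $W_{11}>0$, then
$$g_1\le\mathrm{tr}(D_1^\top W_{11}D_1)+\frac{\kappa\|I-GK\|^2\,\|b\|^2}{\lambda_{\min}(W_{11})}.$$
The analogous statements hold for team 2 after replacing $c$ by $-c$, and $\mathrm{Gap}=g_1+g_2$.

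*Proof.* Let team 1 use any policy. Put $\zeta_i=z_i-(Ky)_i$ on team 1 and $\zeta_i=0$ on team 2. Then
$$z=z^0+S\zeta,\qquad y=y^0+GS\zeta,\qquad c=c^0+2(a^0)^\top\zeta+\zeta^\top W\zeta.$$

We claim that $\zeta_i$ is a function of $y^0_{I_i}$ and the seed of team 1. For $j\in I_i$, Lemma 6.1 shows that $y_j-y^0_j$ involves only the $\zeta_l$ of teammates $l\prec i$. Since $I_l\subseteq I_i$, the claim follows by induction on $i$.

The seed is independent of $(a^0,y^0)$. Put $\hat a_i=\mathbb E[a^0_i\mid y^0_{I_i}]$ on team 1 and $\hat a_i=0$ on team 2. Then
$$\mathbb E[c]=\mathbb E[c^0]+\mathbb E[2\hat a^\top\zeta+\zeta^\top W\zeta].$$
The policy $\theta$ itself has cost $\mathbb E[c^0]+\mathrm{tr}(D_1^\top W_{11}D_1)$.

The vector $(I-GK)y^0$ equals $Ne$ plus an independent term. Hence $\mathrm{Cov}(y^0)\ge I/(\kappa\|I-GK\|^2)$. Gaussian conditional expectations are linear, so
$$\mathbb E\|\hat a\|^2\le\kappa\|I-GK\|^2\|b\|^2.$$
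If $b=0$ and $W_{11}\ge0$, then $\zeta=0$ is optimal. If $W_{11}>0$, completing the square gives the stated bound. ∎

### 6.2 Proof of Lemma 3.3

Scaling one team's policy up and the other's down leaves the round-trip gain of the loop unchanged. We test stationarity in this direction. In Steps 1–3 we assume $G^s=0$.

**Step 1: the scaling identity.** The diagonal team blocks of $KG$ vanish, so $JKG=-KGJ$. Hence $S^{-1}J+JS^{-1}=2J$, that is,
$$2SJS=JS+SJ.$$
Write $z=Sf$, where $f=KNe+D\xi$. For $\Delta=J\theta$ we have $\Delta\phi=Jz$. Lemma 3.1 and stationarity therefore give $\mathbb E[a^\top Jz]=n\tau$. Since $a^\top Jz=(\Pi z+\Gamma e)^\top SJSf$, we obtain
$$2n\tau=\mathbb E[z^\top\Pi Jz]+\mathbb E[f^\top WJf]+\mathrm{tr}\big[\Gamma^\top(JSK+SJK)N\big].\tag{6.1}$$

**Step 2: the closed loop.** In both quadratic forms of (6.1), the terms that mix the teams cancel. By Assumption 2.2 i) and Lemma 3.2 i),
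$$z^\top\Pi Jz=z_1^\top\Pi_{11}z_1-z_2^\top\Pi_{22}z_2\ge\|z\|^2/\kappa,$$
$$f^\top WJf=f_1^\top W_{11}f_1-f_2^\top W_{22}f_2\ge0.$$

Put $X=SK$. We have $JK=KJ'$, where $J'$ is the diagonal matrix of team signs on the signals. The trace in (6.1) is thus at most $2\kappa^2\|X\|_F$ in absolute value. By Assumption 2.2 ii),
$$\mathcal E:=\mathbb E\|z\|^2=\|XN\|_F^2+\|SD\|_F^2\ge\|X\|_F^2/\kappa.$$
So (6.1) implies
$$\mathcal E/\kappa\le2\kappa+2\kappa^{5/2}\sqrt{\mathcal E},$$
and hence $\mathcal E\le8\kappa^7$. This bounds $X$, $SD$ and $S=I+XG$ by $\mathsf P$.

**Step 3: the parameters.** Take any action vector $v$ of team 2. Let $u=(KG)_{12}v$, and let $\bar z$ have team components $u$ and $v$. The team-1 component of $S^{-1}\bar z$ is zero, so $W_{22}<0$ gives $\bar z^\top\Pi\bar z\le0$. Therefore
$$\|u\|^2/\kappa\le2\kappa\|u\|\|v\|+\kappa\|v\|^2,$$
which yields $\|(KG)_{12}\|\le3\kappa^2$. The same argument applies to $(KG)_{21}$. Thus $\|S^{-1}\|\le1+3\kappa^2$, and $\theta=S^{-1}[X\ \ SD]$ is bounded by $\mathsf P$.

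**Step 4: small self-coupling.** For general $G^s$, put $\tilde\theta=(I-KG^s)^{-1}\theta$. By Lemma 6.1 this is a polynomial bijection of $\Theta$, with polynomial inverse
$$\theta=(I+\tilde KG^s)^{-1}\tilde\theta,$$
and it preserves every $D_{ii}$.

In the game with coupling $G-G^s$, the policy $\tilde\theta$ produces the same actions as $\theta$ does in the original game. It is therefore $\tau$-stationary there, and Steps 1–3 bound $\tilde\theta$ and $\tilde S$. Choose $c_0$ so that $\|\tilde KG^s\|\le1/2$. Then $\theta$ and $S=\tilde S(I+\tilde KG^s)$ are bounded by $\mathsf P$. ∎

### 6.3 Proof of Proposition 5.1

**Estimates at a stationary point.** Let $\theta^*$ be $\tau$-stationary for some $\lambda$. Lemmas 3.2 i) and 3.3, applied to the blurred game, give
$$W_{11}\ge(\tau/\mathsf P)I,\qquad-W_{22}\ge(\tau/\mathsf P)I,\qquad D_{ii}^2\ge\sigma_{\min}(D)^2\ge\tau/\mathsf P.\tag{6.2}$$

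In any game of the form (2.1), $Ne=(I-GK)y-GD\xi$. Thus $(Ne,\xi)$ is the image of $\phi$ under an invertible matrix of norm at most $\mathsf P$, and so $\mathrm{Cov}(\phi)\ge I/\mathsf P$. Lemma 3.2 iii) now gives
$$\langle\Delta,\nabla F_\lambda(\theta^*)\Delta\rangle\ge(\tau/\mathsf P)\|\Delta\|_F^2.\tag{6.3}$$
Consequently the Jacobian $\mathcal J$ of $F_\lambda-2\tau h$ at $\theta^*$ satisfies
$$\langle\Delta,\mathcal J\Delta\rangle\ge\frac\tau{\mathsf P}\|\Delta\|_F^2+2\tau\sum_i\Big(\frac{(\Delta_D)_{ii}}{D_{ii}}\Big)^2.\tag{6.4}$$

A Neumann series shows that $\|S\|\le\mathsf P$ throughout a ball of radius $1/\mathsf P$ around $\theta^*$. The quantities $\mathcal C_\lambda$, $W$ and $b$ are polynomials of absolutely bounded degree in $S$, $\theta$, $\lambda$ and the data. Also $\mathrm dS=S\,\mathrm d(\lambda KG)\,S$. On that ball, therefore,
$$\text{all derivatives of }\mathcal C_\lambda,\ W,\ b\text{ in }(\theta,\lambda)\text{ of order at most }3\text{ are bounded by }\mathsf P.\tag{6.5}$$

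**Existence and uniqueness.** At $\lambda=0$,
$$\mathcal C_0(\theta)=\mathrm{tr}(\Pi\theta\theta^\top)+\mathrm{tr}\,\Xi,$$
and the off-diagonal team blocks of $\theta\theta^\top$ vanish. Hence $F_0$ is strongly monotone on all of $\Theta$, with modulus $2/\kappa$. There is exactly one $\tau$-stationary point. It has $K=0$, and $D_1,D_2$ are the Cholesky factors of $\tau\Pi_{11}^{-1}$ and $-\tau\Pi_{22}^{-1}$.

Now fix $\tau$. By Lemma 3.3 and (6.2), the stationary pairs $(\lambda,\theta)$ form a compact set on which every $D_{ii}$ is positive. By (6.4), the implicit function theorem applies at each of them. The number of stationary points is therefore finite and locally constant in $\lambda$, so it equals one on all of $[0,1]$. The same theorem gives smoothness in $(\lambda,\tau)$.

**Parts i) and ii).** Take $\mathsf B$ to be a sufficiently high power of $\kappa$. By (6.5), inequality (6.3) persists with half the constant within distance $2\tau/\mathsf B$ of $\theta^*$. Integrating along a segment proves i). The case $\lambda=0$ was treated above.

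For ii), equation (A.1) in the proof of Lemma 3.2 gives $b(\theta^*)=0$. Within distance $2\tau/\mathsf B$ we therefore have
$$\|b\|\le\mathsf P\tau/\mathsf B,\qquad W_{11}\ge(\tau/\mathsf P)I,\qquad\mathrm{tr}(D_1^\top W_{11}D_1)\le n_1\tau+\mathsf P\tau/\mathsf B.$$
Here $n_1$ is the size of team 1, and these occurrences of $\mathsf P$ do not depend on $\mathsf B$. For large $\mathsf B$, Lemma 6.2 gives $g_1\le(n_1+\frac12)\tau$. Adding the corresponding bound for team 2 proves ii).

**Part iii).** We have $\mathcal J\partial_\lambda\theta^*=-\partial_\lambda F_\lambda$, so (6.4) and (6.5) give the first bound.

For $\Delta=\tau\partial_\tau\theta^*$ we have $\mathcal J\Delta=2\tau h$. Put $s_i=(\Delta_D)_{ii}/D_{ii}$. Then (6.4) gives
$$(\tau/\mathsf P)\|\Delta\|_F^2\le2\tau\sum_i(s_i-s_i^2)\le n\tau/2,$$
so $\|\Delta\|_F\le\mathsf P$.

**Part iv).** The curve $\tau\mapsto\theta^*(1,\tau)$ is bounded, continuous and semialgebraic. Such a curve extends continuously to $\tau=0$ (Bochnak, Coste and Roy, 1998, §2.5). By continuity, the limit satisfies $W_{11}\ge0$, $b=0$ and $D_1^\top W_{11}D_1=0$, together with the analogous relations for team 2. Its gap is zero by Lemma 6.2. ∎

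### 6.4 Proof of Theorem 5.2

Below, "for large $k_0$" means that $c_1$ is a sufficiently large absolute constant.

During calibration, each product $y_jz_l$ has mean $G_{jl}$ and sub-exponential norm at most $\mathsf P$. Every nonzero entry of $G^s$ is among those estimated, by Assumption 2.1 i). Bernstein's inequality and a union bound show that, for large $k_0$, calibration succeeds with probability at least $1-\delta/2$. We condition on a successful outcome.

**Step 1: a tube around the path.** Put
$$\theta^*_k=\theta^*(\lambda_k,\tau_k),\qquad F^*_k=F_{\lambda_k}(\theta^*_k),\qquad\Delta_k=\theta_k-\theta^*_k.$$
We use the row-weighted norm $\|\Delta\|_\gamma^2=\sum_i\|\text{row }i\text{ of }\Delta\|^2/\gamma_i$. It satisfies $\|\Delta\|_F^2\le\|\Delta\|_\gamma^2\le\kappa\|\Delta\|_F^2$.

With $\Lambda=1+2\mathsf B\|\Delta_{k_0}\|_\gamma\le\mathsf P$, define
$$\rho_k=\frac{\tau_k}{\mathsf B}\Lambda^{\max\{0,\,2-k/k_0\}},\qquad V_k=\frac{\|\Delta_k\|_\gamma^2}{\rho_k^2},\qquad\beta_k=\frac{\eta_k\tau_k}{\kappa\mathsf B}.$$
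Then $V_{k_0}\le1/4$.

Whenever $V_k\le1$, Proposition 5.1 i) and the bounds (6.5) on derivatives in $\theta$ apply at $\theta_k$. Indeed, for $k\ge2k_0$ we have $\rho_k=\tau_k/\mathsf B$. For $k\le2k_0$ we have $\lambda_k=0$, so the cost is quadratic, and $\|\theta_k\|_F\le\mathsf P$.

The blur changes only while $k<3k_0$, and there $\tau_k\ge1/2$. Proposition 5.1 iii) therefore gives
$$\|\theta^*_{k+1}-\theta^*_k\|_\gamma\le\mathsf P/k.$$
Also $\log(\rho_k/\rho_{k+1})\le\mathsf P/k$. Both schedules satisfy $\eta_k\tau_k^2\ge k_0^{1/4}/k$. So for large $k_0$ and all $k\ge k_0$,
$$\beta_k\le\frac14,\qquad\|\theta^*_{k+1}-\theta^*_k\|_\gamma\le\frac{\beta_k\rho_k}{16},\qquad\frac{\rho_k^2}{\rho_{k+1}^2}\le1+\frac{\beta_k}2,\qquad\frac{\tau_{k+1}}{\tau_k}\ge1-\frac{\beta_k}2.\tag{6.6}$$

**Step 2: one update.** Each entropy map is 1-Lipschitz. Since $F^*_k=2\tau_kh(\theta^*_k)$, the update (4.1) with $F^*_k$ in place of $\hat F_k$ fixes $\theta^*_k$. Hence
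$$\|\theta_{k+1}-\theta^*_k\|_\gamma^2\le\|\Delta_k\|_\gamma^2-2\eta_k\langle\Delta_k,\hat F_k-F^*_k\rangle+\eta_k^2\|\hat F_k-F^*_k\|_F^2.\tag{6.7}$$
Young's inequality and (6.6) give
$$V_{k+1}\le\alpha_k\frac{\|\theta_{k+1}-\theta^*_k\|_\gamma^2}{\rho_k^2}+\frac{\beta_k}8,\qquad\alpha_k:=\Big(1+\frac{\beta_k}2\Big)^2.\tag{6.8}$$
Note that $\alpha_k\le2$ and $\alpha_k(1-2\beta_k)\le1-\beta_k$.

**Step 3: exact gradients.** Suppose $V_k\le1$. By Proposition 5.1 i), the first two terms on the right of (6.7) sum to at most $(1-2\beta_k)\|\Delta_k\|_\gamma^2$. The last term is at most $\mathsf P\eta_k^2\rho_k^2$. Since $\eta_k=k_0^{-1/3}\tau_k$, this is at most $\beta_k\rho_k^2/16$ for large $k_0$. Thus
$$V_{k+1}\le(1-\beta_k)V_k+\beta_k/4,$$
and $V_k\le1/4$ for all $k$ by induction.

**Step 4: the sampled gradient.** Let $\mathbb E_k$ denote expectation given the past, and suppose $V_k\le1$. Since $r_k=k_0^{-1/8}\tau_k$, for large $k_0$ we have
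$$\|r_kU_k\|_F\le\tau_k/\mathsf B.\tag{6.9}$$

Expand $\mathcal C_{\lambda_k}(\theta_k+r_kU_k)$ to second order. After multiplication by $U_k$, the terms of even order have mean zero. By (6.5),
$$\|\mathbb E_k\hat F_k-F_{\lambda_k}(\theta_k)\|_F\le\mathsf Pr_k^2=\mathsf Pk_0^{-1/4}\tau_k^2.$$
For large $k_0$, this bias contributes at most $\beta_k\rho_k^2/16$ to (6.7).

Given $U_k$, the cost $c_k$ is a quadratic form of norm at most $\mathsf P$ in at most $\mathsf P$ standard Gaussians. Hence
$$\big(\mathbb E_k\|\hat F_k\|_F^q\big)^{1/q}\le\mathsf Pq/r_k\qquad(q\ge2).\tag{6.10}$$

Combining (6.7), (6.8) and Proposition 5.1 i), we obtain
$$V_{k+1}\le(1-\beta_k)V_k+\beta_k/4+M_k+Y_k,\tag{6.11}$$
where
$$M_k=-\frac{2\alpha_k\eta_k}{\rho_k^2}\big\langle\Delta_k,\hat F_k-\mathbb E_k\hat F_k\big\rangle,\qquad Y_k=\frac{\alpha_k\eta_k^2}{\rho_k^2}\|\hat F_k-F^*_k\|_F^2.$$

**Step 5: staying in the tube.** Let $\bar k$ be the first $k$ with $V_k>1$, and set $M_k=Y_k=0$ for $k\ge\bar k$. Then the $M_k$ are martingale differences. By (6.10),
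$$\|M_k\|_{L^q}\le q\epsilon_k,\qquad\|Y_k\|_{L^q}\le q^2\epsilon_k^2,\qquad\epsilon_k=\frac{\mathsf P\eta_k}{r_k\tau_k}.$$
The schedules give $\epsilon_k^2\le\mathsf Pk_0^{-1/2}\beta_k\tau_k$.

Put $\pi_{jk}=\prod_{j<m<k}(1-\beta_m)$. Unrolling (6.11) shows that for $k\le\bar k$,
$$V_k\le\tfrac14+Z_k,\qquad Z_k:=\sum_{k_0\le j<k}\pi_{jk}(M_j+Y_j).$$

The last inequality of (6.6) gives $\sum_j\pi_{jk}\beta_j\tau_j\le2\tau_k$ by induction on $k$. Therefore
$$\sum_j\pi_{jk}^2\epsilon_j^2\le\sum_j\pi_{jk}\epsilon_j^2\le\mathsf Pk^{-1/8}.$$

For martingale differences $d_j$ and $q\ge2$, the inequalities of Burkholder (1988) and Minkowski give
$$\Big\|\sum_jd_j\Big\|_{L^q}\le q\Big(\sum_j\|d_j\|_{L^q}^2\Big)^{1/2}.$$
The weights $\pi_{jk}$ are deterministic, so $\|Z_k\|_{L^q}\le\mathsf Pq^2k^{-1/16}$.

Take $q=\log(8k^2/\delta)$. For large $k_0$, this norm is at most $1/4$ for every $k\ge k_0$. Markov's inequality then gives
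$$\mathbb P(Z_k>3/4)\le3^{-q}\le\delta/(8k^2).$$
Summing over $k$ shows that $\bar k=\infty$ with probability at least $1-\delta/2$.

**Conclusion.** In both versions we have shown that $\|\theta_k-\theta^*(1,\tau_k)\|_F\le\tau_k/\mathsf B$ for all $k\ge3k_0$. Proposition 5.1 ii), together with (6.9), gives the gap bounds. Proposition 5.1 iv) gives $\theta_k\to\theta^\infty$. ∎

## 7 Examples

**Case 1: exploration and a shared seed are needed.** Team 2 consists of two agents with no signals and actions $v',v''$. Team 1 is one agent who sees $y=w+v'+v''+\nu$, where $w,\nu$ are independent standard Gaussians. The cost is
$$c=(w+v'+v''-u)^2-\tfrac18\big(v'^2+v''^2\big).$$
Both assumptions hold with the baseline $u=y$.

The policy $u=\frac34y$ guarantees at most $5/8$, because $(v'+v'')^2\le2(v'^2+v''^2)$. The policy $v'=v''\sim\mathcal N(0,\frac12)$ guarantees at least $\frac34-\frac18=\frac58$. So this pair is an NE.

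If $v',v''$ are independent and $m=\mathbb E[v'+v'']$, then $u=m+\frac23(y-m)$ holds the cost to at most $5/9$. Thus no independent randomization attains the value.

Among deterministic linear policies, the only stationary point is $u=y/2$, $v'=v''=0$. Against it, team 2 gains without bound by taking $v'=v''$ large.

**Case 2: influence through the opponent must be counted.** Team 1 has actions $u',u''$, and team 2 has one action $v$. The first agent sees $x\sim\mathcal N(0,\sigma^2)$. The opponent sees $y=x+u'+\nu'$. The last agent sees only $y''=v+\nu''$. Here $x,\nu',\nu''$ are independent and $\nu',\nu''\sim\mathcal N(0,\frac12)$. The cost is
$$c=\sigma^{-2}u'^2+(x+u'-u'')^2-M(v-y)^2.$$
Assumption 2.2 holds with the baseline $v=y$. No signal depends directly on a teammate's action, but Assumption 2.1 ii) fails along the path through the opponent.

Against $v=y$, team 1 faces the problem of Witsenhausen (1968). For large $\sigma$, his pair
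$$u'=\sigma\,\mathrm{sgn}(x)-x,\qquad u''=\sigma\tanh(\sigma y'')$$
costs strictly less than the best affine pair. Against this pair, departing from $v=y$ gains the opponent at most
$$\sup_s\big(4\sigma^3|s|-Ms^2\big)=4\sigma^6/M.$$
Every linear-Gaussian policy is a mixture of affine pairs. So for large $M$ there is no linear-Gaussian NE.

## 8 Concluding Remarks

We have shown that independent policy gradient learns a Nash equilibrium between two privately informed LQG teams from polynomially many episodes. The identity (6.1) takes over the role that the Riccati equation plays under state feedback.

The result has limits. The horizon is finite and the sensor noise is nondegenerate, so the infinite-horizon state-feedback game of Zhang, Yang and Başar (2019) is not a special case. The agents share a schedule, and we have not optimized the exponents. We do not know whether global convergence survives without the initial blurring.

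## Appendix A: Supplementary Proofs

### A.1 Proof of Lemma 3.1

Adding an input $\zeta$ to the policy $\theta$ changes $z$ by $S\zeta$ and $y$ by $GS\zeta$. It changes $c$ by $2a^\top\zeta+\zeta^\top W\zeta$.

The policy $\theta+t\Delta$ corresponds to $\zeta=t(\Delta\phi+\Delta_KGS\zeta)$, where $\phi$ is evaluated under $\theta$. Thus
$$\zeta=t\Delta\phi+t^2\Delta_KGS\Delta\phi+O(t^3).$$
Substituting and taking expectations gives both formulas. ∎

### A.2 Proof of Lemma 3.2

We treat team 1, as team 2 is symmetric.

**i)** We have $\mathbb E[a\xi^\top]=WD$. Stationarity in the lower-triangular entries of $D_1$ says that $W_{11}D_1$ is upper triangular with diagonal entries $\tau/D_{ii}$. Hence $D_1^\top W_{11}D_1$ is upper triangular with diagonal entries $\tau$. It is also symmetric, so it equals $\tau I$.

**ii)** Part i) gives $W_{11}D_1D_1^\top=\tau I$. The differences $a-a^0$ and $y-y^0$ are the responses to $D_1\xi_1$, which is independent of $(a^0,y^0)$. For $i$ on team 1 and $j\in I_i$, stationarity in $K_{ij}$ therefore reads
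$$0=\mathbb E[a_iy_j]=b_{ij}+\tau(GS)_{ji}=b_{ij}.\tag{A.1}$$
The last equality holds by Lemma 6.1 i), since $i\not\prec i$. Lemma 6.2 now gives $g_1=n_1\tau$, and adding the gain of team 2 gives $n\tau$.

**iii)** Suppose first that $\Delta$ is supported on the rows of one team. By Lemma 6.1, $\Delta'=\Delta_KGS\Delta$ lies in $\Theta$, and $\Delta'_D$ has zero diagonal. Stationarity gives
$$2\mathbb E[a^\top\Delta'\phi]=\langle\nabla\mathcal C,\Delta'\rangle=0.$$
So the second term of the Hessian in Lemma 3.1 vanishes.

For general $\Delta$, split $\Delta=\Delta^1+\Delta^2$ by teams. The symmetry of the Hessian gives
$$\langle\Delta,\nabla F\Delta\rangle=\nabla^2\mathcal C[\Delta^1-\Delta^2,\Delta^1+\Delta^2]=\nabla^2\mathcal C[\Delta^1,\Delta^1]-\nabla^2\mathcal C[\Delta^2,\Delta^2],$$
which is the stated formula. ∎
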